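\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ent}{\mathbb{H}}
\newcommand{\alphb}{\mathcal{A}}
\newcommand{\SSC}{\mathcal{S}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\comp}{\mathcal{C}}
\newcommand{\op}{o_{\pr}}
\DeclareMathOperator{\lcp}{lcp}
\DeclareMathOperator{\imp}{imp}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\acc}{Acc}

\begin{document}

\title{Recovering a string from its match positions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
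Link each position of a random string to the place where its longest match
occurs. Johnson et al.\ use this graph, which records neither symbols nor
match lengths, to detect change-points. We ask how much of the string the
graph retains. It retains almost everything, and the text emerges through a
phase transition. For a Markov source with positive transitions and entropy
$H$, reveal about $d\,nH/(2\log n)$ of the $n$ links at random. If $d\le1$,
they have the entropy of independent uniform links to first order, and no
decoder beats guessing. If $d>1$, a proportion $\theta$ of the text can be
read up to renaming the alphabet, where $\theta=1-e^{-d\theta}>0$, and the
rest can only be guessed. We find the optimal accuracy and the residual
entropy for every $d$, using a coupling with independent strings and a
rigidity property of longest matches.
\end{abstract}

\section{Introduction and notation}

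Let $X=(X_t)_{t\in\mathbb Z}$ be the output of a stationary ergodic source
with entropy $H$, on a finite alphabet $\alphb$ of size $q\ge2$. Johnson,
Sejdinovic, Cruise, Ganesh and Piechocki \cite{johnson} associate the
following directed graph with its first $n$ positions $[n]=\{1,\ldots,n\}$.

\begin{definition}[{\bf Graph Model A}]
Write $\lcp(i,j)$ for the length of the longest common prefix of
$X_iX_{i+1}\ldots$ and $X_jX_{j+1}\ldots$. For $i\in[n]$ define the match
length and the set of candidates by
\[
\ell_i=\max_{j\in[n]\setminus\{i\}}\lcp(i,j),\qquad
\SSC_i=\{j\in[n]\setminus\{i\}:\lcp(i,j)=\ell_i\}.
\]
Given $X$, the match positions $T_i$ are independent and uniform on $\SSC_i$.
\end{definition}

The CRECHE estimator of \cite{johnson} locates a change-point by counting the
links $i\to T_i$ which cross each position. It discards the symbols and the
lengths, and it is analysed there under a toy model in which the links are
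independent and, in the absence of a change, uniform. This might suggest that
very little of the text survives in the graph. We ask whether the string can
be read back from its match positions, and how many of them are needed. Since
renaming the symbols does not alter the graph, we can only hope for recovery
up to a permutation of $\alphb$.

\begin{definition}
Place each $i\in[n]$ in the revealed set $R$ with probability $\rho$,
independently of everything else. The observation is $\obs=(R,T_R)$, where
$T_R=(T_i)_{i\in R}$. The optimal accuracy is
\[
\acc_n=\max_{\widehat X}\ \ep\max_f\frac1n
\#\{v\in[n]:\widehat X_v=f(X_v)\},
\]
where $\widehat X$ ranges over functions of $\obs$ with values in $\alphb^n$,
and $f$ over permutations of $\alphb$.
\end{definition}

We call $X$ a \emph{positive Markov source} if it is a stationary Markov chain
whose transition probabilities are all positive. This covers each of the IID
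and Markov sources simulated in \cite{johnson}. Write $\pi$ for the stationary
distribution and $\pi_{\max}$ for its largest value, which is the limiting
accuracy of a constant guess. Let $\theta(d)$ be the largest root of
$\theta=1-e^{-d\theta}$, so that $\theta(d)>0$ exactly when $d>1$.

\begin{theorem}\label{thm:main}
For a positive Markov source, fix $d>0$ and take $\rho=dH/(2\log n)$. Then
\begin{equation}
\lim_{n\to\infty}\acc_n=\theta(d)+(1-\theta(d))\,\pi_{\max}.
\end{equation}
\end{theorem}
\begin{proof}
See Section \ref{sec:entropy} for the upper bound and Appendix \ref{app} for
the lower bound.
\end{proof}

The text therefore starts to appear at $nH/(2\log n)$ links, half the number
of phrases in its Lempel--Ziv parsing. Letting $d\to\infty$ shows that the
whole graph determines all but $o(n)$ symbols, up to renaming. We also find
the information content of the links, writing $\ent$ for Shannon entropy.

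\begin{theorem}\label{thm:entropy}
In the setting of Theorem \ref{thm:main}, put
$\kappa(d)=1-\theta(d)-\frac d2(1-\theta(d))^2$. Then
\begin{equation}
\frac1n\ent(X_1^n\mid\obs)\to H\kappa(d)
\qquad\mbox{and}\qquad
\frac1n\ent(T_R\mid R)\to H(1-\kappa(d)).
\end{equation}
\end{theorem}
\begin{proof} See Section \ref{sec:entropy}. \end{proof}

This measures how far the picture of independent uniform links can be trusted.
The relative entropy of the revealed links from independent uniform ones is
$nH(d/2-1+\kappa(d))+o(n)$. The bracket equals
$\frac12\int_0^d\theta(x)^2\,dx$, so it vanishes if and only if $d\le1$. Well
above the threshold, we need no assumption beyond ergodicity.

\begin{theorem}\label{thm:ergodic}
For any stationary ergodic source, if $\rho\log n\to\infty$ then
$\ent(X_1^n\mid\obs)=o(n)$.
\end{theorem}
\begin{proof} See Section \ref{sec:graph}. \end{proof}

Logarithms are natural, intervals consist of integers, and `whp' means with
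probability tending to one. We write $\sigma$ for the shift, $\mu$ for the law
of $X$, and $\mu(u)$ for the probability of a word $u$. We put
$\lambda=\lfloor(\log n)/H\rfloor$, so that $2\rho\lambda\to d$ in Theorems
\ref{thm:main} and \ref{thm:entropy}. Positive constants $c$ and $C$ may
depend on the source and on any fixed parameters, but not on $n$.

\section{String inference literature review}

Match lengths have long been used to estimate entropy; see Grassberger
\cite{grassberger}, Ornstein and Weiss \cite{ornstein} and the review in
\cite{johnson}. We have not found any earlier study of the information carried
by the match positions alone.

The closest work is combinatorial. Bannai et al.\ \cite{bannai} and
K\"arkk\"ainen, Pi\k{a}tkowski and Puglisi \cite{karkkainen} construct strings
which fit a given suffix array or array of common prefix lengths. The
Lempel--Ziv code \cite{ziv} describes a string by selected pointers together
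with their lengths and some symbols. More generally, Gawrychowski et al.\
\cite{gawrychowski} solve systems of equations between substrings, and Shibata
and Bannai \cite{shibata} seek small systems which determine a given string.
Our equality graph is the referencing graph of \cite{shibata}. In these
systems the length of each equation is supplied. Our equations are sampled at
random, and their lengths are hidden.

Hiding the lengths makes a real difference. Let $X$ be IID and uniform on
$\{0,1,2\}$, and exchange the symbols $1$ and $2$ wherever the next symbol is
$0$. The new string has the same law as $X$, and is not close to any renaming
of $X$. Yet it satisfies every substring equation of $X$, once that equation
is shortened by one symbol. To exclude such strings we must use the fact that
each match is a \emph{longest} match.

Several of our tools are borrowed. The functions $\theta$ and $\kappa$ give
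the size of the giant component and the number of components, per vertex, in
the random graph of Erd\H{o}s and R\'enyi \cite{erdos}. Comparing the suffixes
of one string with independent strings is an idea of Jacquet and Szpankowski
\cite{jacquet}. Lemma \ref{lem:pure} adapts the sprinkling method of Ajtai,
Koml\'os and Szemer\'edi \cite{ajtai}. Studying recovery through two samples
from the posterior is also standard; see Ayre et al.\ \cite{ayre} for random
linear equations. In that problem the choice of equations is independent of
the solution, whereas here the string generates its own equations.

\section{Match lengths and typical substrings}

Unless we say otherwise, $X$ is a positive Markov source. Let $a>0$ be a lower
bound on the transition probabilities of the chain and of its time reversal.
We use four standard facts.
\begin{enumerate}
\item[(M1)] If events $E$ and $F$ depend on $(X_s)_{s\le t}$ and $(X_s)_{s>t}$
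respectively, then
$a\pr(E)\pr(F)\le\pr(E\cap F)\le a^{-1}\pr(E)\pr(F)$.
\item[(M2)] Adding a symbol at either end of $u$ multiplies $\mu(u)$ by a
factor in $[a,1-a]$.
\item[(M3)] For $i\ne j$ we have $\pr(\lcp(i,j)\ge r)\le(1-a)^r$, by exposing
the symbols in order.
\item[(M4)] If a function $Z$ of $m$ consecutive symbols changes by at most
$D$ when one symbol is changed, then
$\pr(|Z-\ep Z|\ge s)\le2\exp(-cs^2/(mD^2))$. The same holds for inhomogeneous
chains with transition probabilities at least $a$ \cite{marton,paulin}.
\end{enumerate}

\begin{lemma}\label{lem:basic}
In parts 1 and 2, let $i$ be uniform on $[n]$.
\begin{enumerate}
\item For any stationary ergodic source with $H>0$, we have
$\ell_i/\lambda\to1$ in probability.
\item The variables $|\SSC_i|$ and $\log\big(n\mu(X_i^{i+\ell_i-1})\big)$ are
tight.
\item Each $j$ belongs to at most $M$ of the sets $\SSC_i$ of size at most
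$M$.
\item With probability $1-O(1/n)$, each $j$ equals $T_i$ for at most
$C\log n$ indices $i$.
\end{enumerate}
All four parts also hold if the $n$ suffixes are replaced by $n$ independent
copies of a positive Markov source.
\end{lemma}

\begin{proof}
1. This is well known. If $\ell_i<k$, then the word of length $k$ at $i$
occurs only once. For $k=\lceil(1-\delta)\lambda\rceil$ there are $o(n)$
typical words, so this has probability $o(1)$. The number of $i$ with
$\ell_i\ge k$ is at most twice the number whose word recurs in the next $n$
steps. For $k=\lceil(1+\delta)\lambda\rceil$ this has mean $o(n)$, since the
return time of $X_1^k$ is $e^{kH+o(k)}$ almost surely \cite{ornstein}.

2. Fix $M>0$, and let $W_i$ be the shortest word starting at $i$ with
$\mu(W_i)\le M/n$. Let $N_i$ count the $j\in[n]\setminus\{i\}$ with $W_j=W_i$.
The possible values of $W_i$ form a prefix-free set, and each has probability
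above $aM/n$. There are therefore at most $n/(aM)$ of them, and
$\pr(N_i=0)\le1/(aM)$. Their lengths lie between $c\log n$ and $C\log n$.
Using (M3) for $|j-i|\le C\log n$ and (M1) otherwise gives
$\ep N_i\le M/a+o(1)$. Now $N_i\ge1$ holds exactly when
$n\mu(X_i^{i+\ell_i-1})\le M$, and then $|\SSC_i|\le N_i$. Taking $M$ large,
and then small, proves tightness.

3. If $j\in\SSC_{i_1}\cap\cdots\cap\SSC_{i_s}$ and $\ell_{i_1}$ is the least
of the lengths, then $\SSC_{i_1}$ contains $j,i_2,\ldots,i_s$.

4. An index $i$ with $T_i=j$ is determined by $\ell_i$ and $X_{i+\ell_i}$,
and (M3) bounds $\max_i\ell_i$.

For independent copies, parts 2--4 have the same proofs, and part 1 follows
from part 2 and the Shannon--McMillan--Breiman theorem.
\end{proof}

Call a random set $A\subseteq[n+\lambda]$ \emph{coarse} if its expected number
of maximal intervals is $o(n)$. It may depend on $X$ in any way. Write $P_A$
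for the law on $\alphb^A$ which fills these intervals with independent copies
of the source.

\begin{lemma}\label{lem:coarse}
If $A$ is coarse then, for each $g:\alphb^2\to\mathbb R$,
\[
\ep\Big|\sum_{v\in A}g(X_{v-1},X_v)-|A|\,\ep g(X_0,X_1)\Big|=o(n).
\]
Consequently $\ep[-\log P_A(X_A)]=H\ep|A|+o(n)$ and
$\ent(A,X_A)\le H\ep|A|+o(n)$.
\end{lemma}

\begin{proof}
Cut $[n+\lambda]$ into blocks of fixed length $m$. Blocks split by $A$
contribute $o(n)$. Blocks inside $A$ contribute at most the total, over all
blocks, of the absolute centred block sums. By the ergodic theorem its mean is
at most $\delta_mn+o(n)$, where $\delta_m\to0$. For the remaining claims take
$g$ to be minus the logarithm of the transition probability. We have
$\ent(A)=o(n)$, because the endpoints of $A$ have expected density $o(1)$.
\end{proof}

\section{Match positions and the equality graph}\label{sec:graph}

By Lemma \ref{lem:basic}, a typical link tells us that $X_{i+k}=X_{T_i+k}$ for
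about $\lambda$ values of $k$. We record these equations as edges.

\begin{definition}[{\bf Equality graph}]
For an interval $I\subseteq[0,\lambda)$, the multigraph $G_I$ on $[n+\lambda]$
has an edge of \emph{offset} $k$ from $i+k$ to $T_i+k$, for each $i\in[n]$ and
$k\in I$. This edge is \emph{open} if $i\in R$. The open edges form a graph
$\Gamma_I$, which is a function of $\obs$. Directions are ignored in forming
components.
\end{definition}

The mean degree of $\Gamma_{[0,\lambda)}$ tends to $d$, which suggests the
threshold. Write $\beta_s(d)=e^{-ds}(ds)^{s-1}/s!$ for the probability that a
branching process with Poisson($d$) offspring has $s$ individuals in total.
Recall from \cite{erdos} that $\sum_s\beta_s(d)=1-\theta(d)$ and
$\sum_s\beta_s(d)/s=\kappa(d)$.

\begin{proposition}\label{prop:local}
Suppose that $|I|/\lambda\to\alpha>0$. Let $v$ be a uniform vertex and
$\comp(v)$ its component in $\Gamma_I$. For each fixed $s$, both
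\[
\pr\big(|\comp(v)|=s\mid X,T,v\big)\quad\mbox{and}\quad
\pr\big(\comp(v)\mbox{ is a tree on $s$ vertices}\mid X,T,v\big)
\]
converge in probability to $\beta_s(\alpha d)$.
\end{proposition}
\begin{proof} See Appendices \ref{app:toy} and \ref{app:couple}. \end{proof}

Adding or deleting an edge changes these events for at most $2s$ vertices, so
the limits are unaffected by changing $o(n)$ open edges. Unlike those of a
random graph, the components come in long parallel runs.

\begin{lemma}\label{lem:shift}
Let $\rho=O(1/\log n)$ and $K\le\log\log n$. For arbitrary intervals
$I_i\subseteq[0,\lambda)$, join $i+k$ to $T_i+k$ whenever $i\in R$ and
$k\in I_i$. Then the set of least elements of the components is coarse, and so
is the union of the components with more than $K$ vertices.
\end{lemma}

\begin{proof}
Mark the vertex $n+\lambda$. For each interval $i+I_i$ or $T_i+I_i$ with
$i\in R$, mark its last point and the point preceding its first. If $v$ is
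unmarked, the edges at $v+1$ are exactly the translates of those at $v$. So
$\comp+1$ is a component for all but $4|R|+1$ components $\comp$. Both sets
thus have $O(K(|R|+1))$ maximal intervals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ergodic}]
We may assume $H>0$. Fix an integer $J$, put $\delta=1/(8J)$, and call $i$
regular if $|\ell_i-\lambda|\le\delta\lambda$. The irregular indices have
expected density $o(1)$, so we can disclose them at an entropy cost of $o(n)$.
Join $i+k$ to $T_i+k$ for regular $i\in R$ and $0\le k<\lambda/2$. Then $X$ is
constant on each component.

If edges of offsets $k$ and $k'$ join the same two vertices, then both matches
end at the same mismatch, and so $|k-k'|\le2\delta\lambda$. Consider the
intervals of offsets $[4s\delta\lambda,(4s+1)\delta\lambda)$ for $0\le s<J$.
For a uniform vertex $v$, whp at least half of the $k$ in each interval make
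$v-k$ regular. Since $\rho\lambda\to\infty$, whp each interval contains such a
$k$ with $v-k\in R$, and then $v$ has $J$ distinct neighbours. The expected
number of components is therefore at most $n/J+o(n)$. Hence
$\ent(X_1^n\mid\obs)\le(n/J)\log q+o(n)$, and $J$ is arbitrary.
\end{proof}

\section{Entropy of the match positions}\label{sec:entropy}

We bound each entropy in Theorem \ref{thm:entropy} from above. The two bounds
add up to the entropy of the text, so both must be sharp.

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Let $m_i=\min(\ell_i,\lambda)$ and $\obs^+=(\obs,(m_i)_{i\in R})$. Given $R$,
the extra data have entropy at most $\rho n\log(\lambda+1)=o(n)$. Let
$\Gamma^+$ join $i+k$ to $T_i+k$ for $i\in R$ and $0\le k<m_i$, so that $X$ is
constant on its components. Let $U$ be the set of their least elements. By
Lemma \ref{lem:basic}, $\Gamma^+$ differs from $\Gamma_{[0,\lambda)}$ by
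$o(n)$ edges on average. Since $|U|=\sum_v1/|\comp(v)|$, Proposition
\ref{prop:local} gives $\ep|U|=n\kappa(d)+o(n)$.

\emph{Describing the text.} Given $\obs^+$, the symbols $X_U$ determine
$X_1^{n+\lambda}$. Let $\Delta_n\ge0$ be the expected relative entropy of the
conditional law of $X_U$ given $\obs^+$ from $P_U$. Lemmas \ref{lem:coarse}
and \ref{lem:shift} give
\begin{equation}\label{eq:text}
\ent(X_1^n\mid\obs)=\ent(X_U\mid\obs^+)+o(n)=nH\kappa(d)-\Delta_n+o(n).
\end{equation}

\emph{Describing the links.} Fix $K$ and $J$, and let $B$ be the union of the
components of $\Gamma^+$ with more than $K$ vertices. Given $R$, we first
describe $(m_i)_{i\in R}$, $B$ and $X_B$, at a cost of $H\ep|B|+o(n)$. Split
$[0,\lambda)$ into $J$ nearly equal intervals. For $i\in R$, call such an
interval $P$ \emph{known} if $P\subseteq[0,m_i)$ and $i+P\subseteq B$. Let
$h_i$ be the total length of the other intervals. We describe $T_i$ by its
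place in the list of those $j\in[n]$ for which $j+P\subseteq B$ and
$X_{j+P}=X_{i+P}$ for all known $P$.

For any fixed collection of the intervals, (M1) shows that the conditional
mean, given $X_i^{i+\lambda-1}$, of the number of $j$ agreeing with $i$ on
these intervals is at most $2\lambda+Cn\prod_P\mu(X_{i+P})$. Whp each factor
is $e^{-H|P|+o(\lambda)}$. Apply Markov's inequality to all $2^J$ collections.
Outside an event of probability $o(1)$ which depends only on $X$, the list for
$i$ has at most $e^{Hh_i+o(\lambda)}$ entries. It never has more than $n$, so
\[
\ent(T_R\mid R)\le H\,\ep\Big[|B|+\sum_{i\in R}h_i\Big]+o(n).
\]

The number of edges leaving $v$ is at most $|R\cap(v-\lambda,v]|$, which has
bounded second moment. By Cauchy--Schwarz, the expected number of edges
leaving the vertices of any random set $W$ is at most $C\sqrt{n\ep|W|}$. Each
pair $(i,k)$ counted by $\sum h_i$ is of one of three kinds.
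\begin{enumerate}
\item It has $k\ge m_i-\lceil\lambda/J\rceil$. These pairs number
$O(n/J)+o(n)$ on average.
\item It is an edge with $i+k\in B$ within $\lceil\lambda/J\rceil$ of the
complement of $B$. By the proof of Lemma \ref{lem:shift} there are $O(Kn/J)$
such vertices on average, and hence $O(n\sqrt{K/J})$ such edges.
\item It is an edge of a component outside $B$. Those components which are not
trees contain $o(n)$ vertices, and hence $o(n)$ edges. At least
$|U|-(n+\lambda)/K$ components lie outside $B$, so these edges number at most
$n-\ep|B|-\ep|U|+n/K+o(n)$ on average.
\end{enumerate}
The implied constants do not depend on $J$ or $K$. Letting $J$ and then $K$
tend to infinity,
\begin{equation}\label{eq:links}
\ent(T_R\mid R)\le nH(1-\kappa(d))+o(n).
\end{equation}
Finally $nH\le\ent(X_1^n\mid R)\le\ent(T_R\mid R)+\ent(X_1^n\mid\obs)$.
Comparison with (\ref{eq:text}) and (\ref{eq:links}) proves the theorem, and
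also shows that $\Delta_n=o(n)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Keep $K$ and $B$ as above, and fix $\eta>0$ and a decoder $\widehat X$. Let
$E$ be the event that, for some permutation $f$, we have
$\widehat X_v=f(X_v)$ at more than $\pi_{\max}|[n]\setminus B|+\eta n$ points
of $[n]\setminus B$. This event is determined by $(\obs^+,X_U)$, and each
symbol of $X_U$ affects at most $K$ of these points. If $X_U$ had conditional
law $P_U$, then (M4) would give $E$ probability $O(e^{-cn})$. By the data
processing inequality its true probability is $O((\Delta_n+1)/n)=o(1)$,
uniformly in the decoder. Hence
\[
\acc_n\le\ep|B|/n+(1-\ep|B|/n)\,\pi_{\max}+\eta+o(1).
\]
Since $\ep|B|/n\to1-\sum_{s\le K}\beta_s(d)$, it remains to let $K\to\infty$
and $\eta\to0$.
\end{proof}

\section{Discussion}

We have shown that the match graph of \cite{johnson} is a nearly lossless
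description of the text, and found the number of links at which the text
becomes legible. In particular, releasing match positions in place of the data
does not conceal the data. Three questions remain open.

\begin{enumerate}
\item Our decoder samples from the posterior distribution. It uses the law of
the source, and we make no claim about its running time. It would be
interesting to reach the same threshold with an efficient universal decoder.
\item Our results allow $o(n)$ errors. We do not know whether the whole graph
of a positive Markov source whp determines every symbol, up to renaming.
\item We have treated a single source. For two concatenated sources we expect
each part to become legible at the threshold set by its own entropy, but we
have not proved this.
\end{enumerate}

\appendix

\section{Proofs of Proposition \ref{prop:local} and Theorem \ref{thm:main}}
\label{app}

We first analyse a toy model of independent strings, and couple it to the
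equality graph. We then take a second string $X'$ with the same revealed
links. We show that on the large components $X'$ is close to a sliding block
code of $X$, and finally that this code only renames the symbols.

\subsection{Matchings between independent strings}\label{app:toy}

\begin{definition}[{\bf Toy model}]
Let $\xi^1,\ldots,\xi^n$ be independent copies of $X$. For each $v\in[n]$ and
$k\in I$, the graph $G_I^*$ has an edge of offset $k$ from $v$ to a vertex
$v'\ne v$ which maximises the common prefix of $(\xi^v_s)_{s\ge-k}$ and
$(\xi^{v'}_s)_{s\ge-k}$. Ties are broken by an independent uniform ordering of
the vertices for each $(v,k)$. Edges are open independently with probability
$\rho$, and the open edges form $\Gamma_I^*$.
\end{definition}

For $t\ge1$, let $\FF_t$ be generated by all the $\xi^v_s$ with $s<t$. Divide
the vertices into \emph{$(k,t)$-cells} according to the word
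$\xi^v_{-k}\ldots\xi^v_{t-1}$. We rely on two observations.
\begin{enumerate}
\item[(E1)] The edges of offset $k'$ with match length less than $k'+t$ are
determined by $\FF_t$ and the tie-breaks at that offset.
\item[(E2)] Given $\FF_t$, the sequences $(\xi^v_s)_{s\ge-k}$ are independent,
and are identically distributed within each $(k,t)$-cell. So the conditional
law of the edges of offset at most $k$, with their states, is invariant under
permutations of the vertices which preserve each cell. This remains true given
the tie-breaks and states at larger offsets.
\end{enumerate}

\begin{lemma}\label{lem:toy}
If $|I|/\lambda\to\alpha>0$, then the degree of a vertex in $G_I^*$ satisfies
$\ep\big|\deg v-2|I|\big|=o(\lambda)$. Moreover, Proposition \ref{prop:local}
holds for $\Gamma_I^*$, conditionally on the strings and tie-breaks.
\end{lemma}

\begin{proof}
Let $D_k$ count the edges of offset $k$ into $v$, so that $\ep D_k=1$ and
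$\deg v=|I|+\sum_{k\in I}D_k$. By Lemma \ref{lem:basic}, parts 2 and 3,
$\ep(D_k-M)^+\le\delta_M$, where $\delta_M\to0$ as $M\to\infty$.

Fix $\delta>0$ and offsets with $k'\ge k+2\delta\lambda$. Put
$t=\lambda-k-\lfloor\delta\lambda\rfloor$, and let $\GG$ be generated by
$\FF_t$ and the tie-breaks at offset $k'$. By (E2), $\ep[D_k\mid\GG]$ is the
same for all vertices of a $(k,t)$-cell. On average only $o(n)$ edges of
offset $k$ leave their cells, by Lemma \ref{lem:basic}, part 1. Hence
$\ep[D_k\mid\GG]\to1$ in $L^1$. Since $k'+t\ge(1+\delta)\lambda$, (E1) shows
that $D_{k'}$ whp equals a $\GG$-measurable variable $D'\le D_{k'}$. Therefore,
uniformly in such pairs of offsets,
\[
\ep[(D_k\wedge M)(D_{k'}\wedge M)]\le\ep[D_k(D'\wedge M)]+o(1)\le1+o(1).
\]
As $\delta$ is arbitrary, the average of $D_k\wedge M$ over $k\in I$ has
second moment at most $1+o(1)$. Its mean is at least $1-\delta_M$. Letting
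$M\to\infty$ proves the first claim.

Let $\delta\to0$ slowly. Delete the edges whose offset is at least
$(1-\delta)\lambda$, or whose match length differs from $\lambda$ by more than
$\delta\lambda$. Parallel edges which remain have matches ending at the same
mismatch, so there are $o(\lambda)$ between any two vertices. Delete further
edges until all degrees are at most $2|I|$. We have removed $\op(n\lambda)$
edges, of which $\op(n)$ are open, so it is enough to treat the remaining
graph.

In this graph all but $\op(n)$ vertices have degree $(2-o(1))|I|$. Since
$\rho|I|$ is bounded, only $\op(n)$ vertices are joined to the exceptional
ones by open paths of length at most $s$. Now explore $\comp(v)$ breadth
first. Whp each of the first $s$ vertices has $(2-o(1))|I|$ unexamined edges.
The number which are open is asymptotically Poisson($\alpha d$), and whp they
lead to distinct new vertices, because multiplicities are $o(\lambda)$. This
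is the required branching process.
\end{proof}

\subsection{Matchings within a single string}\label{app:couple}

The \emph{context} of a vertex $v$ is $(X_{v+s})_{|s|\le2\lambda}$ in the
equality graph, and $(\xi^v_s)_{|s|\le2\lambda}$ in the toy model. Let
$r=\lceil\sqrt{\log n}\,\rceil$. The \emph{class} of $v$ is the word in
coordinates $[0,r)$ of its context. By Lemma \ref{lem:basic}, in either model
only $o(n\lambda)$ edges on average join different classes. We can therefore
compare the models one class at a time.

\begin{lemma}\label{lem:couple}
For each $w\in\alphb^r$ there is a coupling of the two models, which
identifies some vertices of class $w$ in one model with vertices of the same
context in the other, such that:
\begin{enumerate}
\item Summed over $w$, the expected number of unidentified vertices of class
$w$ is $o(n)$.
\item Summed over $w$, the expected number of edges within class $w$ which are
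not common to both models is $o(n\lambda)$.
\item Common edges are open simultaneously, and in each model the states have
their usual law given the strings and edges of both models.
\end{enumerate}
\end{lemma}

\begin{proof}
Cover all but $o(n)$ points of $(\lambda,n]$ by intervals of length
$\lceil\log^3n\rceil$, separated by gaps of length $\lceil\log^2n\rceil$. The
stretches of $X$ within $2\lambda$ of these intervals are independent up to a
total variation error of $n(1-a)^{(\log^2n)/2}$. This is smaller than any
power of $n$, and $q^r=n^{o(1)}$, so we may treat them as independent.

Call a vertex \emph{lone} if it is the only one of its class in its interval.
Let $\epsilon_w$ be the probability that a uniform point of an interval is not
lone, given that it has class $w$. By (M3), $\sum_w\mu(w)\epsilon_w=o(1)$. The
number of lone vertices of class $w$ is binomial with mean
$(n-o(n))\mu(w)(1-\epsilon_w)$. Given this number their contexts are IID, with
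a law within $\epsilon_w$ in total variation of that of a toy context of class
$w$. The number of toy vertices of class $w$ is binomial with mean $n\mu(w)$.
All these binomial standard deviations sum to at most $2q^r\sqrt n=o(n)$. Pair
the two lists in order, couple each pair of contexts maximally, and identify
the pairs which agree. This proves part 1.

Call an edge of offset $k$ \emph{tame} if its match length lies in
$[k+r,2\lambda)$ and it has at most $M$ candidates. These candidates lie in
the class of its tail. Suppose that the edge of offset $k$ from an identified
vertex is tame in both models, and that all its candidates in both models are
identified. Each candidate then offers the same match length in the other
model. So the two sets of candidates coincide, and we break the tie in the
same way. By Lemma \ref{lem:basic}, part 3, an unidentified vertex is a
candidate for at most $M$ tame edges of each offset. By parts 1 and 2 of that
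lemma, the limiting proportion of edges which are not tame tends to zero as
$M\to\infty$. This proves part 2.

Identified vertices $v$ are more than $\lambda$ apart. The events
$\{v-k\in R\}$ for $0\le k<\lambda$ are therefore independent, and we use them
to open the corresponding toy edges.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Delete the edges between classes, and apply Lemma \ref{lem:couple} to each
class. Each open edge which is not common changes the events in question for
at most $2s$ vertices. Summed over $w$, the indicators of these events thus
differ between the models at $o(n)$ vertices on average. By part 3 of the
lemma, the absolute differences of their conditional probabilities also sum to
$o(n)$ on average. Now apply Lemma \ref{lem:toy}.
\end{proof}

\subsection{Strings with the same revealed links}\label{app:code}

For $d\le1$ a constant guess gives the lower bound in Theorem \ref{thm:main}.
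From now on fix $d>1$ and $\epsilon>0$ with $(1-6\epsilon)d>1$. Put
$\theta_0=\theta((1-6\epsilon)d)$, $b=\lfloor\epsilon\lambda\rfloor$ and
\[
I_0=[3b,\lambda-3b),\qquad I_1=[3b,\lambda-2b),\qquad I_2=[0,b).
\]
In either model, let $B_0$ and $B_1$ be the unions of the open components with
more than $K$ vertices, using offsets in $I_0$ and $I_1$ respectively. Here
$K\le\log\log n$ tends to infinity slowly enough for two things to hold.
First, for all but $\op(n)$ vertices, the conditional probabilities of lying
in $B_0$ and $B_1$, given the strings and edges, are $\theta_0+o(1)$ and at
least $\theta_0-o(1)$ respectively. Second, the expected number of open edges
which join different classes, are not common in Lemma \ref{lem:couple}, or
have match length at least $\lambda+b$, is $o(n/K)$.

By Lemma \ref{lem:basic}, part 4, whp all degrees in $G_I$ and $G_I^*$ are
$O(\log^2n)$. Membership of $B_0$ or $B_1$ is decided within graph distance
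$K$. So whp, given the strings and edges:
\begin{enumerate}
\item[(L)] Each event $\{v\in B_0\}$ or $\{v\in B_1\}$ depends on $n^{o(1)}$
of the independent coins which open the edges, and each coin affects
$n^{o(1)}$ of these events.
\end{enumerate}

A \emph{cell} now means the set of vertices whose contexts have a given word
in coordinates $[-b,\lambda-2b)$. These words have length $\lambda-b$, so
there is a set $\TT$ of at most $n^{1-\epsilon/2}$ of them with probability
$1-o(1)$. Consider a labelling $y$ of the vertices. For a cell $Q$, let
$\imp_Q(y)$ be the least number of labels which must be changed to make $y$
constant on $Q\cap B_1$, and put $\imp(y)=\sum_Q\imp_Q(y)$. Let $\viol(y)$
count the open edges with offset in $I_1\cup I_2$ whose ends have different
labels.

\begin{lemma}\label{lem:pure}
For every $\eta>0$ there is a constant $\Lambda$ such that, in the equality
graph,
\[
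\ep\max_y\,[\imp(y)-\Lambda\viol(y)]\le2\eta n+o(n).
\]
\end{lemma}

\begin{proof}
Deleting an open edge changes the maximum by at most $\Lambda+2K$. Once the
edges between classes are deleted, the maximum is a sum over classes, to which
isolated vertices contribute nothing. By Lemma \ref{lem:couple} and the choice
of $K$, we may work in the toy model. We may likewise delete the edges with
offset in $I_1$ and match length at least $\lambda+b$, and define $B_1$ from
those which remain. Let $\GG$ be generated by $\FF_{\lambda-2b}$ and the
tie-breaks and states at offsets in $I_1$. By (E1), the remaining graph
$\Gamma^*_{I_1}$, the set $B_1$ and the cells are $\GG$-measurable.

We reduce to two labels. If $m=|Q\cap B_1|$, then at least $m\imp_Q(y)$
ordered pairs in $Q\cap B_1$ have different labels. For a two-colouring $y'$
there are at most $2m\imp_Q(y')$ such pairs. Giving each label an independent
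fair colour therefore produces some $y'$ with $\imp(y')\ge\imp(y)/4$ and
$\viol(y')\le\viol(y)$. It is enough to find $\delta>0$ such that, with
probability at least $1-\eta-o(1)$,
\begin{equation}\label{eq:two}
\mbox{every two-colouring with $\imp(y)\ge\eta n/4$ has $\viol(y)>\delta n$,}
\end{equation}
since we can then take $\Lambda=1/\delta$.

Call a cell \emph{good} if $|Q|\ge n^{\epsilon/4}$ and
$|Q\cap B_1|\ge\theta_0|Q|/2$. By the bound on $|\TT|$, the choice of $K$, and
Chebyshev's inequality with (L), all but $\op(n)$ vertices lie in good cells.
Put $c_0=\epsilon d/4$. By Chernoff's bound, whp every good cell $Q$ contains
the tails of at least $c_0|Q|$ edges of $\Gamma^*_{I_2}$. The degrees in
$\Gamma^*_{I_2}$ are uniformly integrable, by Lemma \ref{lem:toy}. Discard the
edges of this graph which meet a bad cell or a vertex of degree above $M$. For
a large constant $M$, at most $c_0\eta n/8$ are discarded, with probability at
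least $1-\eta-o(1)$.

By (E2), we may replace $\Gamma^*_{I_2}$ by its image under an independent
uniform permutation $\tau$ of each cell. Condition on everything except
$\tau$, and fix a colouring $y$ of $B_1$ with $\imp(y)\ge\eta n/4$. Let $Z$
count the retained edges whose images join differently coloured vertices of
$B_1$. For a retained edge from $v\in Q$ to $v'$, we have $\tau v'\in B_1$
with probability at least $\theta_0/2$. Given such a value of $\tau v'$, the
vertex $\tau v$ lies in $B_1$ and has the other colour with probability at
least $\imp_Q(y)/|Q|$. Hence
\[
\ep Z\ge\frac{\theta_0}2\Big(c_0\imp(y)-\frac{c_0\eta n}8\Big)\ge2c_1n,
\qquad\mbox{where }c_1=\frac{\theta_0c_0\eta}{32}.
\]
A transposition changes $Z$ by at most $2M$. Exposing $\tau$ one value at a
time, Azuma's inequality gives $\pr(Z\le c_1n)\le e^{-c_2n}$, where $c_2>0$
depends only on $c_1$ and $M$.

A colouring of $B_1$ is determined by one colour in each component and the set
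of edges it violates in a spanning forest. So at most
$2^{n/K}\sum_{s\le\delta n}\binom ns$ colourings violate no more than
$\delta n$ edges of $\Gamma^*_{I_1}$. For small $\delta<c_1$ this is
eventually below $e^{c_2n/2}$, and the union bound proves (\ref{eq:two}).
\end{proof}

We now return to the equality graph. Draw $X'$ from the conditional law of $X$
given $\obs$, conditionally independently of $(X,T)$. Then $(X,X',\obs)$ and
$(X',X,\obs)$ have the same law. Write $\ell'_i$ for the match lengths of
$X'$. For each $i\in R$, the position $T_i$ is almost surely a longest match
in both strings.

Take the labels $y_v=X'_v\ldots X'_{v+b-1}$. Violated edges arise only from
$i\in R$ with $\ell'_i<\lambda-b$, so $\ep\viol(y)=o(n)$. By Lemma
\ref{lem:pure}, $\ep\imp(y)=o(n)$. There is thus a random table
$\TT\to\alphb^b$ which predicts $y_v$ from the cell of $v$, correctly at all
but $\op(n)$ vertices of $B_1$. Call these vertices \emph{exceptional}, and
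make a fixed prediction for cells outside $\TT$.

Each of the $b$ vertices in $(v-b,v]$ now predicts $X'_v$. Let $Y_v$ be the
most frequent prediction, with a fixed rule for ties. Then
\begin{equation}\label{eq:family}
Y_v=\phi(\sigma^vX),\qquad\phi\in\Phi_n,\qquad
|\Phi_n|\le q^{b|\TT|}\le\exp(n^{1-\epsilon/3}).
\end{equation}
Here $\phi$ is random, but $\Phi_n$ is a deterministic family of functions of
the coordinates $[-\lambda,\lambda]$.

If $(v-b,v]\subseteq B_1$ and $Y_v\ne X'_v$, then that interval contains at
least $b/2$ exceptional vertices. Translating edges shows that
$B_0+[0,b]\subseteq B_1$. So the set $A=(B_0+b)\cap[n]$ satisfies
\begin{equation}\label{eq:A}
|A|=\theta_0n+\op(n),\qquad\#\{v\in A:Y_v\ne X'_v\}=\op(n),
\end{equation}
where the first estimate uses (L). The set $A$ is a function of $\obs$, and is
coarse by Lemma \ref{lem:shift}.

We also need agreement over whole matches. Choose an integer constant $N$ with
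$(1-a)^{Nb}\le n^{-2}$ for large $n$. Call $j\in[n]$ \emph{solid} if
$(j-b,j+Nb)\subseteq B_1$, and \emph{clean} if $Y=X'$ on $[j,j+Nb)$. Solidity
depends only on $\obs$. A solid point which is not clean has at least $b/2$
exceptional vertices within distance $Nb$. So, if we cut $[n]$ into blocks of
length $b$,
\begin{equation}\label{eq:blocks}
\mbox{only $\op(n/\lambda)$ blocks contain a solid point which is not clean.}
\end{equation}

\subsection{Pairs and triples of matching words}

Fix an integer $M\ge\max(3,1/a)$ and let $\UU=\{u:1/M\le n\mu(u)\le M\}$. By
(M2), for large $n$ these words satisfy $c\log n\le|u|<Nb$. Moreover, in any
sequence, between $1$ and $C$ of them start at a given point, and between $1$
and $C$ end there. Write $\mu_u$ for $\mu$ conditioned on $u$ starting at
coordinate $0$. For $m\in\{2,3\}$ and a set $E$ of lists
$(u,\xi^1,\ldots,\xi^m)$, define
\[
\nu_m(E)=\sum_{u\in\UU}\mu(u)\,
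\mu_u^{\otimes m}\{(\xi^1,\ldots,\xi^m):(u,\xi^1,\ldots,\xi^m)\in E\}.
\]

\begin{definition}
A \emph{tuple} $(u,i_1,\ldots,i_m)$ consists of a word $u\in\UU$ which starts
in $X$ at no more than $M$ points of $[n]$, and $m$ distinct such points. It
\emph{lies in} $E$ if $(u,\sigma^{i_1}X,\ldots,\sigma^{i_m}X)\in E$. It is
\emph{complete} if $u$ starts at no other point of $[n]$. It is \emph{visible}
if $i_1\in R$, $T_{i_1}=i_m$ and all its points are solid, and \emph{clean} if
all its points are clean.
\end{definition}

Each point belongs to at most $C$ tuples. The next lemma lets us pass between
the text and the measures $\nu_m$, even though $\phi$ depends on the text.

\begin{lemma}\label{lem:transfer}
For each $\psi\in\Phi_n$, let $E_\psi$ be a deterministic set which depends
only on $u$ and the coordinates $|s|\le C_0\log n$, for a constant $C_0$.
\begin{enumerate}
\item Only $\op(n/\lambda)$ visible tuples are not clean.
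\item If $\nu_m(E_\phi)=\op(1)$, then $\op(n/\lambda)$ visible tuples lie in
$E_\phi$.
\item Suppose that complete tuples in any $E_\psi$ always have
$i_m\in\SSC_{i_1}$, as is automatic for $m=2$. If only $\op(n/\lambda)$ clean,
visible, complete tuples lie in $E_\phi$, then $\nu_m(E_\phi)=\op(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $X$, the tuples meeting a block of length $b$ have at most $Cb$ first
points $i_1$. The number of these tuples with $i_1\in R$ therefore has bounded
second moment. Part 1 follows from (\ref{eq:blocks}) and Cauchy--Schwarz.

Let $Z_\psi$ count the tuples in $E_\psi$, and $Z^\circ_\psi$ the complete
ones. We claim that whp, simultaneously for all $\psi$,
\begin{equation}\label{eq:count}
cn\,\nu_m(E_\psi)-o(n)\le Z^\circ_\psi\le Z_\psi\le Cn\,\nu_m(E_\psi)+o(n).
\end{equation}
Changing one symbol affects the tuples of $O(\log n)$ words, so it changes
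either count by $O(\log n)$. By (M4) and (\ref{eq:family}), it is enough to
prove (\ref{eq:count}) for the means. By (M3), on average $o(n)$ tuples have
two points within $\log^2n$ of each other. Call the other choices of points
separated. Summing (M1) over these gives the upper bound, because
$n^m\mu(u)^m$ is within a constant factor of $n\mu(u)$.

For the lower bound, let $p_t$ be the probability that $u$ starts nowhere in
$[1,t]$, with $p_t=1$ for $t\le0$. With $x=\mu(u)/a$, (M1) gives
$p_t-p_{t+1}\le xp_{t+1-|u|}$. Since $(1-2x)^{|u|}\ge1/2$, induction yields
$p_{t+1}\ge(1-2x)p_t$, and so $p_n\ge c$. Increase $C_0$ so that
$C_0\log n\ge Nb$, and surround separated points $i_1,\ldots,i_m$ by windows
of radius $C_0\log n$. Consider the event that $u$ starts at these points,
that the windows satisfy $E_\psi$, and that no occurrence of $u$ starting in
$[n]$ is disjoint from the windows. By (M1), its probability is at least
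$a^{2m}p_n^{m+1}\mu(u)^m$ times the $\mu_u^{\otimes m}$-probability of
$E_\psi$. On this event we have a complete tuple, unless $u$ starts again
within $2C_0\log n$ of one of the points. By (M1) and (M3), the expected
number of such failures, over all words and separated points, is at most
$Cn(\log n)(1-a)^{c\log n}=o(n)$. This proves (\ref{eq:count}).

Given $X$, Hoeffding's inequality and (\ref{eq:family}) show that whp, for all
$\psi$, at most $\rho Z_\psi+o(n/\lambda)$ tuples in $E_\psi$ have $i_1\in R$.
This gives part 2.

For part 3, a complete tuple in $E_\psi$ has $T_{i_1}=i_m$ with probability at
least $1/2$, given $X$. By Hoeffding's inequality again, whp at least
$Z^\circ_\psi/2-o(n)$ of them do so, for all $\psi$. Now condition on $(X,T)$.
A point $j$ is solid if the $N+1$ points $j-b,j,\ldots,j+(N-1)b$ lie in $B_0$.
These events, and the event $i_1\in R$, are increasing in $R$, so they are
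positively correlated by Harris's inequality \cite{harris}. Hence, apart from
$\op(n)$ tuples which do not depend on $\psi$, each tuple with $T_{i_1}=i_m$
is visible with probability at least $\rho(\theta_0/2)^{m(N+1)}$. By (L) and
the bounded differences inequality, the number of visible complete tuples in
$E_\psi$ is within $n/\lambda^2$ of its conditional mean, except with
probability $\exp(-n^{1-o(1)})$. By (\ref{eq:family}), this number is at least
$(c\,\nu_m(E_\psi)-\op(1))n/\lambda$, uniformly in $\psi$. Taking $\psi=\phi$
and using part 1 completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Write $\phi_s=\phi\circ\sigma^s$. We show that $\phi$ is nearly a function of
the future, and also nearly a function of the past.

\begin{enumerate}
\item \emph{The code ignores the past.} Take $m=2$ and
$E_\phi=\{\phi(\xi^1)\ne\phi(\xi^2)\}$. A clean visible tuple in $E_\phi$ has
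$\ell'_{i_1}=0$, which holds for at most $q$ indices. By Lemma
\ref{lem:transfer}, $\nu_2(E_\phi)=\op(1)$. Let $\phi_+(\xi)$ be the most
likely value of $\phi$ under $\mu_u$, where $u$ is the shortest word of $\UU$
starting at coordinate $0$ of $\xi$. This is a function of $(\xi_s)_{s\ge0}$,
and
\begin{equation}\label{eq:plus}
\mu(\phi\ne\phi_+)\le\nu_2(E_\phi)=\op(1).
\end{equation}
By (M4) and (\ref{eq:family}), a symbol $z$ has frequency
$\mu(\phi=z)+\op(1)$ in $Y_1^n$. By Lemma \ref{lem:coarse}, it has frequency
$\pi(z)+\op(1)$ in $X'_A$. So (\ref{eq:A}) and (\ref{eq:plus}) give, whp,
\begin{equation}\label{eq:nondeg}
\mu(\phi_+=z)\ge a\theta_0/2\qquad\mbox{for all }z\in\alphb.
\end{equation}

\item \emph{The code cannot lengthen a match.} Define
\begin{align*}
F_\phi&=\{\xi^1_{|u|}\ne\xi^2_{|u|},\ \phi_s(\xi^1)=\phi_s(\xi^2)
\mbox{ for }0\le s\le|u|\},\\
F'_\phi&=\{(u,\xi^1,\xi^2)\in F_\phi,\ \phi_{|u|}(\xi^3)\ne\phi_{|u|}(\xi^1)\}.
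\end{align*}
A complete triple in $F'_\phi$ has $\lcp(i_1,i_3)\ge|u|=\lcp(i_1,i_2)$, so
$i_3\in\SSC_{i_1}$. Suppose that it is clean and visible. Then, in $X'$, the
point $i_1$ matches $i_2$ for more than $|u|$ symbols, and matches
$T_{i_1}=i_3$ for at most $|u|$. This is impossible, since $T_{i_1}$ is a
longest match in $X'$. By Lemma \ref{lem:transfer}, $\nu_3(F'_\phi)=\op(1)$.

By (M1) and (\ref{eq:nondeg}), under each $\mu_u$ the function
$\phi_+\circ\sigma^{|u|}$ takes every value with probability at least
$a^2\theta_0/2$. Since at most $C$ words of $\UU$ end at any point,
stationarity gives
\[
\sum_{u\in\UU}\mu(u)\,\mu_u\big(\phi_{|u|}\ne\phi_+\circ\sigma^{|u|}\big)
\le C\mu(\phi\ne\phi_+).
\]
Integrating over $\xi^3$, we find that whp
\[
\nu_3(F'_\phi)\ge\frac{a^2\theta_0}2\,\nu_2(F_\phi)-C\mu(\phi\ne\phi_+).
\]
Hence $\nu_2(F_\phi)=\op(1)$.

Suppose now that $i\in R$, that $i$ and $T_i$ are solid, and that
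$\ell'_i>\ell_i$. If $(X_i^{i+\ell_i-1},i,T_i)$ is a tuple, then it is
visible, and either lies in $F_\phi$ or is not clean. By Lemma
\ref{lem:transfer} this accounts for $\op(n/\lambda)$ indices. By Lemma
\ref{lem:basic}, part 2, the expected proportion of $i\in R$ which do not give
a tuple is arbitrarily small for large $M$. Since solidity does not depend on
$M$,
\begin{equation}\label{eq:longer}
\#\{i\in R:\ i\mbox{ and }T_i\mbox{ are solid},\ \ell'_i>\ell_i\}
=\op(n/\lambda).
\end{equation}

\item \emph{The code ignores the future.} Solidity depends only on $\obs$, and
$X$ and $X'$ are exchangeable given $\obs$. So (\ref{eq:longer}) also holds
with $\ell'_i<\ell_i$. Take $m=2$ and
$E'_\phi=\{\phi_{|u|-1}(\xi^1)\ne\phi_{|u|-1}(\xi^2)\}$. A clean visible tuple
in $E'_\phi$ has $\ell'_{i_1}<|u|\le\ell_{i_1}$. There are therefore
$\op(n/\lambda)$ of them, and $\nu_2(E'_\phi)=\op(1)$. Arguing as for
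(\ref{eq:plus}), with the shortest word of $\UU$ which ends at coordinate $0$,
we obtain a function $\phi_-$ of $(\xi_s)_{s\le0}$ with
$\mu(\phi\ne\phi_-)=\op(1)$.

\item \emph{The code renames the symbols.} Under $\mu$, the functions $\phi_+$
and $\phi_-$ are independent given $\xi_0$. If $f(\xi_0)$ is the most likely
value of $\phi_+$ given $\xi_0$, it follows that
\[
\mu(\phi_+\ne f(\xi_0))\le\mu(\phi_+\ne\phi_-)=\op(1).
\]
By (\ref{eq:plus}), (M4) and (\ref{eq:family}), $Y_v=f(X_v)$ at all but
$\op(n)$ points of $[n]$. By (\ref{eq:A}), $X'_v=f(X_v)$ at all but $\op(n)$
points of $A$. Both strings have symbol frequencies $\pi+\op(1)$ on $A$, by
Lemma \ref{lem:coarse}. There are finitely many maps $\alphb\to\alphb$, so whp
$f$ preserves $\pi$, and is therefore a permutation.
\end{enumerate}

The decoder samples $X'$, and outputs $X'_v$ for $v\in A$ and a fixed symbol
$z$ with $\pi(z)=\pi_{\max}$ elsewhere. Whp $\pi(f^{-1}(z))=\pi_{\max}$, and
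the complement of $A$ is coarse. By Lemma \ref{lem:coarse}, the output agrees
with $f(X)$ on a proportion $\theta_0+(1-\theta_0)\pi_{\max}+\op(1)$ of $[n]$.
Some fixed value of the decoder's own randomness does at least as well on
average. Finally, $\theta_0\to\theta(d)$ as $\epsilon\to0$.
\end{proof}

\end{document}
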